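# How Many Strategies Must Black-Box Self-Play Remember in Symmetric Zero-Sum Games?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player trains by self-play, storing at most $L$ strategies at a time, and then commits one strategy to a competition. This paper asks how large $L$ must be for the commitment to be unexploitable. We consider all black-box rules. Such a rule recognizes a strategy only by comparing it with the stored ones, and draws uniformly among strategies that it cannot tell apart. Its running time and its records are unlimited. For every $L$ and every fixed $\delta>0$, we construct a symmetric zero-sum game with $2^{O(L^2)}$ strategies in which one fixed opponent beats every such rule with probability at least $1-\delta$. For each fixed exploitability $\varepsilon\in(0,1)$, the worst-case memory for games of pseudo-dimension at most $d$ is $\Theta(d)$. For games with at most $n$ strategies, it lies between $\Omega(\sqrt{\log n})$ and $O(\log n)$. For colour-swapped matches from a family of win–lose games closed under deleting and cloning strategies, bounded memory gives a nontrivial guarantee if and only if the VC dimension is bounded. The lower bound also applies to every evaluation metric that can be measured with memory $L$.

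**Index Terms.** Game theory, self-play, finite memory, exploitability, VC dimension, multi-agent reinforcement learning

## I. Introduction

*Problem description and motivation:* In many competitions, a player trains alone and hands in one strategy before seeing that of its opponent. Yan *et al.* [1] study this situation for symmetric games at the meta-level, where a strategy is an indivisible object known through its payoffs. They ask which strategies should be committed, and whether self-play with a finite memory can find them. They propose two metrics based on sink equilibria [2] and relate them to two variants of self-play. Their results locate the learnt strategies in a digraph, but do not bound the payoff of the commitment.

Symmetric zero-sum games have a definite benchmark for that payoff: a commitment drawn from an optimal mixed strategy does not lose on average to any opponent. The player needs only one draw, and never has to store the mixed strategy. One may therefore hope that a well-designed process on a few stored strategies has an almost optimal long-run distribution in every game. We show that no black-box process has this property, and we identify the parameter that governs the memory it needs.

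*Literature review:* Finite-memory processes underlie adaptive play [3], $\alpha$-Rank [4], the algorithms of [1], and policy-space response oracles (PSRO) [5] with a capped population. Brandl and Brandt [6] prove that an urn process with pairwise comparisons and rare mutations approaches optimal play. The size of their urn is allowed to depend on the game.

Althöfer [7] and Lipton and Young [8] show that $\varepsilon$-optimal mixtures of $O(\varepsilon^{-2}\log n)$ strategies exist. A VC-type dimension can replace $\log n$, as in [9]. Logarithmic support is sometimes necessary [10]. However, support bounds do not bound the memory needed to produce one draw (see Section V). Other lower bounds concern running time with best-response oracles [11], the number of PSRO iterations [12], or the space needed for low regret against an adversary [13]. To our knowledge, no earlier result rules out a black-box rule whose memory depends only on $\varepsilon$.

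What a rule with bounded memory can observe is closely related to homomorphism counts from graphs of bounded pathwidth [14], [15]. Such counts are known not to distinguish all graphs (see [16]), but this alone gives no constant gap in payoffs. Our construction uses hidden linear symmetries as in Cai, Fürer and Immerman [17], and a nesting argument in the spirit of tree pebbling [18]. To obtain the payoff gap, it uses local codes on a graph [19], pairwise comparison of the views of communicating parties [20], and a referee who looks for a first disagreement [21].

*Contributions:* All results concern the black-box rules of Definition 2.

1. For every $L$, we construct one game in which all rules with memory $L$ lose with probability close to one (Theorem 1). For large $d$ and $L\ge d$, a variant of dimension at most $d$ forces exploitability $\Omega(d/L)$ (Theorem 2).
2. We give upper bounds by adapting known algorithms (Theorem 3). At fixed exploitability, they match the lower bound in the dimension. A quadratic gap remains in terms of $\log n$ (Corollary 1).
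3. We prove a zero–one law for matches from families of win–lose games closed under deletion and cloning (Theorem 4). We also extend the lower bound to evaluation metrics (Corollary 2).

*Paper organisation:* Section II defines the model. Section III constructs the hard games. Section IV proves the results on learning and evaluation. Section V gives examples and Section VI concludes.

**Notations.** We write $[k]=\{1,\dots,k\}$, and $\mathbb F$ denotes a finite field with $q$ elements. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless a parameter is said to be fixed.

| Symbol | Description |
|---|---|
| $\mathcal S$, $n$, $A$ | Strategy set, its size, and the payoff matrix |
| $L$, $\varepsilon$, $d$ | Memory, exploitability and dimension |
| $H$, $k$, $\Delta$ | Graph of types, its order and its degree |
| $T$ | Number of rounds in a relay game |
| $h$ | Uniform mixture of the honest strategies |

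## II. Problem Statement

### A. Symmetric Zero-Sum Meta-Games

A *game* consists of a set $\mathcal S$ of $n\ge2$ strategies and payoffs $A(s,s')=-A(s',s)\in[-1,1]$. Every such game is the meta-game of a one-state stochastic game, so it belongs to the setting of [1]. We extend $A$ bilinearly to mixed strategies.

The *exploitability* of a mixed strategy $p$ is $\max_s A(s,p)$, which lies in $[0,1]$. We call $p$ *optimal* if its exploitability is zero. An optimal strategy exists by the minimax theorem.

**Definition 1** (Dimension). The *dimension* of a game is the pseudo-dimension of its rows. This is the largest $N$ for which there are $c_1,\dots,c_N\in\mathcal S$ and reals $\theta_1,\dots,\theta_N$ such that every subset of $[N]$ equals $\{l: A(s,c_l)>\theta_l\}$ for some $s\in\mathcal S$.

The dimension is at most $\log_2 n$.

### B. Finite-Memory Self-Play

The memory consists of $L$ slots, initially empty. The *profile* of a strategy $s$ lists, for each occupied slot, the payoff of $s$ against the stored strategy and whether $s$ equals it.

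**Definition 2** (Black-box self-play rule). In each episode, a *rule with memory $L$* is told how many strategies have each profile. It then does one of the following.

1. It selects a slot and a profile that occurs. The slot is overwritten by a uniformly random strategy with that profile.
2. It stops and commits the strategy in an occupied slot.

Its choices may depend on private randomness, on everything it has been told, and on the game. It must stop almost surely. Its exploitability is that of the distribution of its commitment.

**Remark 1.** A rule can explore uniformly, copy a slot or ignore a slot. It can draw a best, better or logit response to any mixture of stored strategies. The definition therefore covers the finite-memory processes listed in Section I, provided that initial strategies and ties are drawn uniformly. For a process that never stops, one can stop at a uniformly random time up to a horizon. Our lower bounds then pass to time averages and their limits.

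**Remark 2.** A rule cannot read the description of a strategy or request a strategy by name. Gradient methods on policy parameters, and oracles that break ties by name, are outside the model.

### C. Problem of Interest

Let $L_{\dim}(d,\varepsilon)$ be the least $L$ such that every game of dimension at most $d$ has a rule with memory $L$ and exploitability at most $\varepsilon$. Define $L_{\rm size}(n,\varepsilon)$ in the same way for games with at most $n$ strategies.

**Problem 1** (Strategy learning). How do $L_{\dim}$ and $L_{\rm size}$ grow? On which families of games does bounded memory suffice?

**Problem 2** (Strategy evaluation). Can a metric that is measured with bounded memory always single out good strategies to commit?

## III. Relay Games

This section constructs the hard games. Imagine $k$ parties who exchange messages for $T$ rounds. Each party computes its next messages linearly from those it has just received, and the true messages are all zero. A strategy is one party's account of the exchange. When two accounts disagree, the receiver of the first disputed message loses.

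### A. Construction

**Definition 3** (Code). Let $w\ge1$, $r\ge2$ and $\Delta\ge 2w$ be integers. A *$(w,r)$-code* consists of linear forms $\alpha_1,\dots,\alpha_\Delta,\beta_1,\dots,\beta_\Delta$ on $\mathbb F^D$ such that:

- **(C1)** any $4w$ of these $2\Delta$ forms are linearly independent;
- **(C2)** fewer than $\Delta/r$ of $\alpha_1,\dots,\alpha_\Delta$ vanish at any given nonzero vector.

**Lemma 1** (Existence of codes). *If $q\ge 8r^2$, then a $(w,r)$-code exists with $D=16w$ and $\Delta=64rw$.*

*Proof.* Choose the forms independently and uniformly. Note that $q\ge32$ and $er\le\sqrt q$. The number of nontrivial linear combinations of at most $4w$ forms is at most
$$\binom{2\Delta}{4w}q^{4w}\le(32erq)^{4w}\le q^{12w}.$$
Each is the zero form with probability $q^{-16w}$. Thus (C1) fails with probability less than $1/2$.

Since $\Delta/r=4D$, condition (C2) fails with probability at most
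$$q^D\binom{\Delta}{4D}q^{-4D}\le q^D(er/q)^{4D}\le q^{-D}<1/2.\qquad\blacksquare$$

Fix a $(w,r)$-code, an integer $T\ge1$, and a simple $\Delta$-regular graph $H$ on $[k]$. The vertices of $H$ are called *types*. Each type $i$ numbers its neighbours from $1$ to $\Delta$. We write $\alpha_{ij}$ and $\beta_{ij}$ for the two forms whose index is the number that $i$ gives to $j$.

**Definition 4** (Relay game). A strategy is a tuple $s=(i,f_1,\dots,f_T)$ with $i\in[k]$ and $f_t\in\mathbb F^D$. By convention, $f_0=0$. For strategies $s=(i,f)$ and $s'=(j,g)$ of adjacent types, let
$$u_t(s,s')=\alpha_{ij}(f_t)-\beta_{ji}(g_{t-1}),\qquad t\in[T].\tag{1}$$
If $i<j$, the referee reads the list
$$u_1(s,s'),\ u_1(s',s),\ u_2(s,s'),\ u_2(s',s),\ \dots,\ u_T(s',s).\tag{2}$$
At the first nonzero entry, the strategy in the first argument loses and receives $-1$. The result is a draw, with payoff $0$, if all entries vanish or if the types are not adjacent.

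Here $\alpha_{ij}(f_t)$ is what $i$ claims to have received from $j$ in round $t$, and $\beta_{ji}(g_{t-1})$ is what $j$ claims to have sent. The game has $n=kq^{DT}$ strategies.

### B. Optimal Play and Dimension

Call the strategies $h_j=(j,0,\dots,0)$ *honest*, and let $h$ be their uniform mixture.

**Lemma 2** (Honest play). *The mixture $h$ is optimal, and it draws against every honest strategy. Every dishonest strategy $s$ satisfies $A(h,s)\ge(1-2/r)\Delta/k$. If $H$ is complete and $r$ divides $\Delta$, then $s$ loses to $h$ with probability at least $1-1/r$.*

*Proof.* Two honest strategies clearly draw. Let $s=(i,f)$ be dishonest, and let $t$ be least with $f_t\ne0$. For every neighbour $j$ of $i$, we have $u_{t'}(h_j,s)=0$ for all $t'\le t$, whereas $u_t(s,h_j)=\alpha_{ij}(f_t)$.

By (C2), $s$ therefore loses to $h_j$ for all but fewer than $\Delta/r$ neighbours $j$. It draws against non-neighbours. This gives the bound on $A(h,s)$, and hence optimality. In the complete case $k=\Delta+1$, and $s$ avoids losing against at most $(\Delta/r-1)+1\le k/r$ honest strategies. $\blacksquare$

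The dimension of a relay game is bounded independently of $T$ and $k$.

**Lemma 3** (Dimension of relay games). *A relay game has dimension less than $20\Delta$.*

*Proof.* Fix $N$ columns. We count the restrictions of rows to these columns.

First fix adjacent types $i$ and $j$. Each entry of (2) compares a symbol computed from one strategy with a symbol computed from the other. Each strategy of either type thus has a word in $\mathbb F^{2T}$. The outcome depends only on the length $\ell(s,c)$ of the longest common prefix of the two words.

Suppose that $N_j\ge1$ of the columns have type $j$. For a row $s$ of type $i$, choose $c^*$ among them to maximize $\ell(s,c^*)$. Every other such column $c$ satisfies
$$\ell(s,c)=\min\{\ell(s,c^*),\ell(c^*,c)\}.$$
The outcomes against these columns are therefore determined by $c^*$, the outcome against $c^*$, and the set $\{c:\ell(c^*,c)\ge\ell(s,c^*)\}$. For fixed $c^*$, the possible sets are nonempty and nested. This leaves at most $3N_j^2\le(1+N_j)^3$ possibilities.

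Put $x=N/\Delta$. Multiplying over the neighbours of $i$ and using the arithmetic–geometric mean inequality, the rows of type $i$ have at most $(1+x)^{3\Delta}$ restrictions. At most $N\Delta$ types have any nonzero restriction. Also,
$$1+N\Delta\le(1+x)\Delta^2\le(4(1+x))^\Delta .$$
If the columns satisfy Definition 1, there are at least $2^N$ restrictions. Hence $2^x\le4(1+x)^4$, which forces $x<20$. $\blacksquare$

## IV. Memory Bounds for Learning and Evaluation

This section first shows that a rule with small memory rarely commits an honest strategy. The reason is that all strategies in a run can be shifted, including the committed one, without changing anything that the rule observes. We then derive the memory bounds and their consequences.

### A. Unobservable Shifts

A *blind rule* is not told the numbers of strategies with each profile. In each episode, it empties a slot, fills it with a uniform draw from $\mathcal S$, and is told the profile of that draw relative to the other slots. It may stop and commit a stored strategy, and it may also run forever.

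**Lemma 4** (Reduction to blind rules). *Fix a game, a rule with memory $L$, and $\eta>0$. Some blind rule with $L+1$ slots can be coupled with this rule so that both commit the same strategy with probability at least $1-\eta$.*

*Proof.* Keep one slot spare. To simulate episode $e\ge1$, draw repeatedly into the spare slot and estimate the frequency of each profile. The true frequencies are multiples of $1/n$. With enough draws, rounding recovers all of them with probability at least $1-\eta2^{-e}$.

If the original rule now selects a profile, draw into the spare slot until that profile appears. The result has the required uniform distribution. The slot that was to be overwritten becomes the new spare. The simulation is exact unless some estimate is wrong, which has probability at most $\eta$. $\blacksquare$

We record a run by the sets of types that it holds.

**Definition 5** (Schedule). A *schedule* is a finite sequence of sets $B_e\subseteq[k]$ that starts and ends with $\emptyset$, and in which consecutive sets differ by at most one element. Its *width* is $\max_e|B_e|$. A *stay* of type $i$ is a maximal interval of indices $e$ with $i\in B_e$, labelled by $i$. Two stays are *linked* if they intersect and their types are adjacent.

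**Definition 6** (Shift). A *shift* assigns vectors $z^a_1,\dots,z^a_T\in\mathbb F^D$ to each stay $a$, with $z^a_0=0$, so that
$$\alpha_{ij}(z^a_t)-\beta_{ji}(z^b_{t-1})=0\tag{3}$$
for every $t\in[T]$ and every ordered pair of linked stays $a,b$ of types $i,j$. A schedule is *flexible* if for each stay $a$ some shift has $z^a_T\ne0$.

Call a schedule *light* if, at the first and at the last index of every stay, $B_e$ contains fewer than $w$ neighbours of the type of that stay. The next lemma is the central step.

**Lemma 5** (Light schedules). *Every light schedule of width less than $T$ is flexible.*

*Proof.* Let $a$ be a stay of type $i$. Call a neighbour $j$ of $i$ a *boundary neighbour* of $a$ if $j$ is present at the first or last index of $a$. In that case, call $\alpha_{ij}$ and $\beta_{ij}$ *boundary forms* of $a$. Each stay has at most $4w-4$ boundary forms.

Suppose that all shifts have $z^{a^*}_T=0$ for some stay $a^*$. By (C1), $D\ge4w$, so there is a linear form $\varphi$ outside the span of the boundary forms of $a^*$. The expression $\varphi(z_T^{a^*})$ vanishes on all solutions of (3). It is therefore a linear combination of the left sides of (3).

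Denote the coefficients of this combination by $c(a,b,t)$. Set $c(a,b,t)=0$ if $t=T+1$ or if $a,b$ are not linked. Define
$$x_{a,t,j}=\sum_{b\text{ of type }j}c(a,b,t),\qquad y_{a,t,j}=\sum_{b\text{ of type }j}c(b,a,t+1).$$
For a stay $a$ of type $i$ and $t\in[T]$, collecting the terms in $z^a_t$ gives
$$\sum_{j\text{ adjacent to }i}\big(x_{a,t,j}\,\alpha_{ij}-y_{a,t,j}\,\beta_{ij}\big)=\begin{cases}\varphi,&(a,t)=(a^*,T),\\0,&\text{otherwise.}\end{cases}\tag{4}$$

Call $(a,t)$ *active* if $x_{a,t,j}\ne0$ or $y_{a,t,j}\ne0$ for some $j$ that is not a boundary neighbour of $a$. The pair $(a^*,T)$ is active by the choice of $\varphi$. Any other pair with a nonzero coefficient in (4) is also active. Indeed, by (C1), a nontrivial vanishing combination involves more than $4w$ forms.

Now let $(a,t)$ be active, where $a\subseteq a^*$ has type $i$ and $t\ge2$. Then $a$ is linked to a stay $b$ whose type is not a boundary neighbour of $a$, and
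$$c(a,b,t)\ne0\quad\text{or}\quad c(b,a,t+1)\ne0 .$$
The interval $b$ meets $a$ and contains neither endpoint of $a$, so it lies strictly inside $a$. Stays of the same type are disjoint. Hence $a$ is the only stay of type $i$ that meets $b$.

In the first case, it follows that $y_{b,t-1,i}=c(a,b,t)\ne0$. In the second case, $t+1\le T$ and $x_{b,t+1,i}=c(b,a,t+1)\ne0$. Since $b\ne a^*$, one of $(b,t-1)$ and $(b,t+1)$ is active.

Starting from $(a^*,T)$, we can take this step $T-1$ times, because each step lowers $t$ by at most one. We obtain $T$ strictly nested stays. They share an index, so the width is at least $T$. This is a contradiction. $\blacksquare$

**Lemma 6** (Honest commitments are rare). *Suppose that every schedule of width at most $m$ is flexible. Then every blind rule with $m$ slots commits an honest strategy with probability at most $1/q$. The same holds for every rule with memory $m-1$.*

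*Proof.* By Lemma 4, with $\eta\to0$, it suffices to treat a blind rule. Condition on its private randomness. Consider the sequences in $\mathcal S^N$ on which it stops after exactly $N$ draws. Each has probability $n^{-N}$. Put two sequences in the same class if they have the same types and produce the same observations.

Within a class, the slots used and the index of the committed draw are fixed. Record the set of stored types after each emptying and each filling of a slot. At the end, empty the slots one by one. This gives a schedule of width at most $m$ that depends only on the class. Each draw belongs to the stay of its type that contains its time in memory. Choose a shift $z$ that is nonzero on the stay of the committed draw.

For $\lambda\in\mathbb F$, replace each draw $(i,f)$ by $(i,f+\lambda z^a)$, where $a$ is its stay. Consider two draws that are stored at the same time.

- If their types are adjacent, their stays are linked. By (3), all quantities (1) are unchanged.
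- If their types are equal, they receive the same shift. They still draw, and whether they are equal is unchanged.
- Otherwise, they remain distinct and still draw.

By induction over episodes, the rule makes the same observations and the same choices. The class therefore splits into orbits of size $q$. The $q$ commitments in an orbit are distinct and have the same type, so at most one is honest. Summing over orbits, classes and $N$ proves the lemma. $\blacksquare$

### B. Lower Bounds for Strategy Learning

**Theorem 1** (Finite memory can be defeated). *For all integers $L\ge1$ and $r\ge2$, there is a game with payoffs in $\{-1,0,1\}$, with dimension $O(rL)$ and $\log n=O(L^2\log r)$, that has the following property. One optimal mixed strategy $h$ beats the commitment of every black-box rule with memory $L$ with probability at least $1-2/r$. In particular, every such rule has exploitability at least $1-4/r$.*

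*Proof.* Put $w=L+1$ and $T=L+2$. Take a prime $q\in[8r^2,16r^2]$ and the code of Lemma 1. Let $H$ be the complete graph on $\Delta+1$ types. The size bound follows from $n=kq^{DT}$, and the dimension bound from Lemma 3.

A schedule of width at most $L+1$ is light, since a stored type has at most $L<w$ stored neighbours. By Lemma 5, it is flexible. By Lemmas 6 and 2, the commitment loses to $h$ with probability at least $(1-1/q)(1-1/r)\ge1-2/r$. $\blacksquare$

When the memory exceeds the dimension, we use a sparse graph of types. Its schedules need not be light. We enlarge them by a closure operation of a kind familiar from proof complexity [22].

**Lemma 7** (Sparse graphs). *Suppose that $T\ge2m$, and that every nonempty set of at most $2m$ types induces a subgraph of average degree less than $w/2$. Then every schedule of width at most $m$ is flexible.*

*Proof.* Call a set of types *closed* if each type outside it has fewer than $w/2$ neighbours in it. The least closed superset $\overline B$ of $B$ is obtained by repeatedly adding a type with at least $w/2$ neighbours in the current set. It is monotone in $B$, and $\overline\emptyset=\emptyset$.

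If $|B|\le m$, then $|\overline B|<2m$. Otherwise the process reaches a set of size $2m$ after at least $m$ additions. That set spans at least $mw/2$ edges, contrary to the hypothesis.

Replace each $B_e$ by $\overline{B_e}$. Two consecutive closures are nested, say $U\subseteq V$. Every nonempty subset of $V\setminus U$ contains a type with fewer than $w/2$ neighbours in that subset. We can therefore order $V\setminus U$ so that each type has fewer than $w/2$ earlier neighbours. Each also has fewer than $w/2$ neighbours in $U$, because $U$ is closed.

Pass from $U$ to $V$ by inserting types in this order, and from $V$ to $U$ by deleting them in the reverse order. The resulting schedule is light and has width less than $2m$. By Lemma 5, it is flexible. Each original stay corresponds to part of one new stay of the same type, and linked stays remain linked. Shifts of the new schedule thus give the required shifts of the original one. $\blacksquare$

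**Theorem 2** (Memory and exploitability). *There are constants $c>0$ and $d_0$ with the following property. For all integers $L\ge d\ge d_0$, there is a game with payoffs in $\{-1,0,1\}$, dimension at most $d$ and $\log n=O(dL)$, in which every black-box rule with memory $L$ has exploitability at least $cd/L$.*

*Proof.* By Friedman's theorem [23], for each fixed even $\Delta_0\ge4$ and all large $k_0$, some simple $\Delta_0$-regular graph on $k_0$ vertices has second eigenvalue at most $2\sqrt{\Delta_0-1}+1$. Fix a multiple $\Delta_0$ of $256$ for which this bound is at most $\Delta_0/1024$. Set
$$d_0=20\Delta_0,\qquad v=\lfloor d/d_0\rfloor,\qquad m=L+1 .$$

Form $H$ by replacing each vertex with $v$ copies and each edge with a complete bipartite graph. Then $H$ has $k=vk_0$ vertices, degree $\Delta=v\Delta_0\in[d/40,d/20]$, and second eigenvalue at most $\Delta/1024$. Since $v\le L$, we can choose $k_0$ so that $k>2048m$ and $k=O(L)$.

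Use Lemma 1 with $r=4$, $q=131$ and $w=\Delta/256$. Let $T=2m$. The relay game has dimension at most $d$ by Lemma 3, and $\log n=O(dL)$.

The eigenvalue bound, applied to the indicator vector of a set $U$ of at most $2m$ types, shows that $U$ induces average degree at most
$$\frac{\Delta|U|}{k}+\frac{\Delta}{1024}<\frac{\Delta}{512}=\frac w2 .$$
Lemmas 7, 6 and 2 now show that $h$ earns at least $(1-1/q)\Delta/(2k)=\Omega(d/L)$ against the commitment. $\blacksquare$

### C. Upper Bounds for Strategy Learning

The first algorithm is a random search in the manner of regret testing [24]. Its loop condition can be read from the profiles.

> **Algorithm 1: Satisficing self-play**
>
> 1. Fill the $L$ slots with uniformly random strategies.
> 2. While some strategy earns more than $\varepsilon$ against the uniform mixture of the slots, overwrite a uniformly random slot with a uniformly random strategy.
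> 3. Commit the strategy in a uniformly random slot.

The second algorithm samples the iterates of Nemirovski's mirror-prox method [25] without storing them. Let $p_0$ be uniform, and define
$$p_{2t+1}(s)\propto p_{2t}(s)e^{A(s,p_{2t})/2},\qquad p_{2t+2}(s)\propto p_{2t}(s)e^{A(s,p_{2t+1})/2}.$$
The guarantee in [25], for the entropy function and step size $1/2$, states that the average of $p_1,p_3,\dots,p_{2N-1}$ has exploitability at most $2\ln n/N$.

We have $p_j(s)\propto e^{\theta_j(s)}$, where $\theta_j(s)$ is half the sum of $A(s,p_i)$ over a fixed set of indices $i<j$. In particular, $|\theta_j(s)|\le j/2$.

> **Algorithm 2: Nested self-play**
>
> Choose $j$ uniformly from $\{1,3,\dots,2N-1\}$ and commit the output of Sample$(j)$, defined as follows.
>
> 1. Draw a uniformly random strategy $s$ into slot $j+1$.
> 2. For each $i<j$, estimate $A(s,p_i)$ by the mean payoff of $s$ against $K$ successive outputs of Sample$(i)$. Form the corresponding estimate $\hat\theta$ of $\theta_j(s)$.
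> 3. Output $s$ with probability $e^{\hat\theta-j/2}$. Otherwise return to step 1.

**Theorem 3** (Sufficient memory). *Let $\varepsilon\in(0,1)$ and $d\ge1$. Exploitability at most $\varepsilon$ is achieved*

1. *by Algorithm 1 with memory $O(d/\varepsilon^2)$, in every game of dimension at most $d$;*
2. *by Algorithm 2 with memory $O(\varepsilon^{-1}\log n)$, in every game with at most $n$ strategies.*

*Proof.* Regarding the first claim, we use the following uniform convergence theorem [26]. For a class of $[-1,1]$-valued functions of pseudo-dimension at most $d$, a sample of size $L\ge Cd/\varepsilon^2$ estimates all means to within $\varepsilon$ with positive probability. Here $C$ is an absolute constant.

Apply this to the rows of $A$ and a sample from an optimal strategy. It shows that some $L$-tuple ends the loop of Algorithm 1. From any state, the algorithm stops within $L$ further episodes with probability at least $(Ln)^{-L}$. It therefore stops almost surely. Its commitment is drawn from a mixture of distributions that each have exploitability at most $\varepsilon$.

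Regarding the second claim, take $N=\lceil4\varepsilon^{-1}\ln n\rceil$. Algorithm 2 uses at most $2N$ slots. Every acceptance probability in Sample$(j)$ lies in $[e^{-j},1]$, so it stops almost surely.

Let $\eta_j$ be the total variation distance between the output of Sample$(j)$ and $p_j$. Then $\eta_0=0$. The estimate of $A(s,p_i)$ has mean absolute error at most $K^{-1/2}+2\eta_i$. The bounds on the acceptance probability give
$$\eta_j\le C_j\Big(K^{-1/2}+\max_{i<j}\eta_i\Big),$$
where $C_j$ depends only on $j$. Choose $K$ so that $\eta_j\le\varepsilon/4$ for all $j<2N$. The exploitability is then at most $2\ln n/N+\varepsilon/2\le\varepsilon$. $\blacksquare$

**Corollary 1** (The memory of black-box self-play). *For each fixed $\varepsilon\in(0,1)$, as $d$ and $n$ grow,*
$$L_{\dim}(d,\varepsilon)=\Theta(d),\qquad \Omega\big(\sqrt{\log n}\big)\le L_{\rm size}(n,\varepsilon)\le O(\log n).$$
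*Moreover, there are constants $\varepsilon_0,C_0>0$ such that, for $\varepsilon\le\varepsilon_0$,*
$$\Omega(d/\varepsilon)\le L_{\dim}(d,\varepsilon)\le O(d/\varepsilon^2)\quad\text{if }d\ge d_0,$$
$$\Omega\Big(\sqrt{\varepsilon^{-1}\log n}\Big)\le L_{\rm size}(n,\varepsilon)\le O(\varepsilon^{-1}\log n)\quad\text{if }\varepsilon\log n\ge C_0 .$$

*Proof.* The upper bounds are Theorem 3. For fixed $\varepsilon$, apply Theorem 1 with $r>4/(1-\varepsilon)$. For $\varepsilon\le c/2$, apply Theorem 2 with $L=\lfloor cd/(2\varepsilon)\rfloor$. The logarithm of the size of that game is $O(d^2/\varepsilon)$. Taking $d$ to be a small constant multiple of $\sqrt{\varepsilon\log n}$ gives the last lower bound. $\blacksquare$

### D. A Zero–One Law

A game with two roles can be made symmetric by playing it twice with colours swapped. Let $W\in\{0,1\}^{X\times Y}$, where $W(x,y)=1$ means that $x$ beats $y$. The *match* of $W$ has strategy set $X\times Y$ and payoffs
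$$A\big((x,y),(x',y')\big)=W(x,y')-W(x',y).$$
The VC dimension of $W$ is the largest number of columns on which its rows show every binary pattern. A family of matrices is *closed under deletion and cloning* if it contains every matrix obtained from a member by selecting rows and columns, with repetition allowed.

**Theorem 4** (Zero–one law). *Let $\mathcal W$ be a nonempty family of finite binary matrices closed under deletion and cloning. Let $E(L)$ be the supremum, over its matches, of the infimum of the exploitability of black-box rules with memory $L$.*

1. *If $\mathcal W$ has bounded VC dimension, then $E(L)\to0$ as $L\to\infty$.*
2. *Otherwise, $E(L)=1$ for every $L$.*

*Proof.* Suppose that the VC dimension is at most $d$. The transposed matrices then have VC dimension less than $2^{d+1}$ [27]. Sauer's lemma [28] states that VC dimension at most $d$ allows at most $(N+1)^d$ patterns on $N$ columns. The rows of a match thus have at most $(N+1)^{d+2^{d+1}}$ restrictions to $N$ columns. The matches have bounded dimension, and Theorem 3 gives the first claim.

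If the VC dimension is unbounded, then $\mathcal W$ contains every finite binary matrix. Take the relay game in the proof of Theorem 1 for memory $2L+1$. Put $W(s,s')=1$ exactly when $s$ does not lose to $s'$ in that game.

By Lemma 4, a rule with memory $L$ for the match of $W$ is approximated arbitrarily well by a blind rule with $L+1$ slots. Storing the two coordinates separately gives a blind rule with $2L+2$ slots for the relay game. By Lemma 6, the first coordinate of the commitment $(x,y)$ is honest with probability at most $1/q$.

Let the opponent draw $x'$ and $y'$ from $h$. Lemma 2 gives
$$\mathbb E\,W(x',y)\ge1-1/r,\qquad\mathbb E\,W(x,y')\le1/q+1/r\le2/r .$$
The opponent earns at least $1-3/r$. Since $r$ is arbitrary, $E(L)=1$. $\blacksquare$

### E. Strategy Evaluation

As in [1], a *metric* is a function $M:\mathcal S\to\mathbb R$, with larger values preferred.

**Definition 7** (Observable metric). A metric is *$L$-observable* if the following holds for every $\eta>0$. Some procedure with $L$ slots, operating as in Definition 2, starts with an arbitrary $s$ in one slot, never overwrites it, and reports $M(s)$ with probability at least $1-\eta$.

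**Remark 3.** Keep $s$ in one slot. In two other slots, run a random walk on the best-response or non-dominated digraph of [1] from a uniform start. The expected long-run frequency of $s$ can be estimated to any accuracy. It takes finitely many values in a fixed game, and is positive exactly when $s$ lies in a sink equilibrium. The indicators of both preferred sets of [1] are therefore $3$-observable. The same argument applies to single-population $\alpha$-Rank scores.

**Corollary 2** (Limits of evaluation). *In the game of Theorem 1, let $M$ be any $L$-observable metric, and let $v$ be any value that it takes. A uniformly random strategy with $M(s)=v$ loses to $h$ with probability at least $1-2/r$. This holds in particular for the top-ranked strategies.*

*Proof.* Draw $s$ uniformly and run the procedure. Commit $s$ if the report is $v$, and otherwise start again. This is a rule with memory $L$, so Theorem 1 applies. As $\eta\to0$, its commitment converges in distribution to a uniform element of $M^{-1}(v)$. $\blacksquare$

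## V. Numerical Examples

The first example shows why support bounds cannot replace Theorem 1. In the Paley tournament on $n$ strategies, any $c\log n$ strategies are all beaten by a single strategy, for a small constant $c>0$ [29]. Every mixture with such a small support has exploitability one. Yet the tournament is regular, so the uniform distribution is optimal. One slot and one draw suffice for an optimal commitment.

The second example is an explicit hard game. The simulations in [1] keep ten joint strategies, which fit in $L=20$ slots. Take
$$w=21,\quad T=22,\quad D=84,\quad r=100,\quad\Delta=8400,\quad q=2^{15},$$
and let $H$ be complete. Identify $\mathbb F^{84}$ with the polynomials of degree less than $84$. Let the $2\Delta$ forms be evaluations at distinct points of $\mathbb F$. Interpolation gives (C1). A nonzero polynomial has at most $83$ roots, which gives (C2).

A strategy of this game occupies less than $3.5$ kilobytes. The referee decides a game with at most $88$ polynomial evaluations. By Lemmas 2, 5 and 6, every black-box rule with $20$ slots loses to $h$ with probability greater than $0.989$, however long it trains.

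## VI. Conclusion

We showed that no fixed memory gives black-box self-play a nontrivial guarantee in all symmetric zero-sum games. At fixed exploitability, the worst-case memory is linear in the dimension. In this sense, drawing one good commitment costs as much, up to a constant factor, as storing a whole approximately optimal mixture. The same games defeat every evaluation metric that is observable with that fixed memory.

Two quantitative gaps remain. At fixed exploitability, our bounds in the number of strategies are $\Omega(\sqrt{\log n})$ and $O(\log n)$. For small $\varepsilon$, our bounds in the dimension are $\Omega(d/\varepsilon)$ and $O(d/\varepsilon^2)$.
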